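\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Maximal size of partial autocorrelation coefficients\\ of MA and ARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the partial autocorrelation coefficients of every ARMA($p,q$) process satisfy
$|\phi_{nn}|\le \sin\frac{\pi q}{2(n-p+q)}$ for $n>p$, regardless of the parameter values.
For MA($q$) processes we determine the worst case to second order. The supremum of
$(n+q)\arcsin|\phi_{nn}|$ is $\frac{\pi}{2}q-\frac1{4\pi}\log^2k+O(\log 2k)$, where $k=\min(n,q)$, uniformly in $n$ and $q$.
\end{abstract}

\section{Introduction}

When the orders of an ARMA model are chosen from a correlogram, the parameters are not yet known. It is therefore natural to ask what the orders alone imply about the correlogram. For the autocorrelation coefficients of MA($q$) processes the answer is classical. By inequalities of Fej\'er \cite{fejer} and Egerv\'ary and Sz\'asz \cite{es}, the largest possible value at lag $n$ is
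\begin{equation}\label{eq:fejer}
\cos\frac{\pi}{\lfloor q/n\rfloor+2}.
\end{equation}
See \cite{dpf} for the time series formulation.

For the partial autocorrelation coefficients $\phi_{nn}$, Section 3.4 of \cite{bd} mentions a geometrically decreasing bound. Inoue \cite[Theorem 7.1]{inoue} bounded the exponential rate in terms of the roots of the MA polynomial. Takemura \cite{takemura} showed that this rate equals that of the AR($\infty$) coefficients, which corresponds to the theorem of Nevai and Totik \cite{nt} on orthogonal polynomials. These bounds degenerate as a root approaches the unit circle, so they do not tell us how large $\phi_{nn}$ can be for given orders.

In this paper we answer this question. A natural candidate for the extreme MA($q$) process is the overdifferenced noise $(1-B)^q\epsilon_t$, which is well known to have $|\phi_{nn}|=q/(n+q)$. We show that the correct answer is instead approximately $\sin(\frac\pi2\cdot\frac q{n+q})$, and we find the next term. Nearly extreme processes have $q$ distinct unit roots, spread almost evenly over an arc.

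The most precise earlier results that we know, such as the asymptotic series of Simon \cite{simon-acta} and the long-memory asymptotics in \cite{inoue}, concern one fixed process as $n\to\infty$. Apart from the case $n=1$, which is covered by \eqref{eq:fejer}, and the explicit case $q=1$, we have not found a bound depending only on the orders.

Our proofs borrow several tools. The first theorem rests on the triangle inequality for principal angles (Neretin \cite{neretin}, see also \cite{qzl}). For the second we use paraorthogonal polynomials (see \cite{simon-book}), Clark's quadrature formula \cite{clark}, and the idea of recovering a recurrence coefficient from the boundary argument of a function with positive real part, as in the trace formulas of \cite{gs,gz}.

\section{Main results and their proofs}

Let $\{X_t\}_{t\in\mathbb Z}$ be a real causal ARMA($p,q$) process
\[
\phi(B)X_t=\theta(B)\epsilon_t,\qquad \deg\phi\le p,\quad \deg\theta\le q,\quad \phi(0)=\theta(0)=1,
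\]
where $B$ is the backshift operator and $\{\epsilon_t\}$ is white noise of unit variance. The process is invertible if $\theta$ has no zero in the closed unit disc. We assume this only where stated. Write $H_{[i,j]}$ for the span of $X_i,\dots,X_j$. The projection of $X_t$ onto $H_{[t-n,t-1]}$ is $\sum_{j=1}^n\phi_{nj}X_{t-j}$, and $\phi_{nn}$ is the $n$-th partial autocorrelation coefficient.

\begin{theorem}\label{th:arma}
For every causal ARMA($p,q$) process and every $n>p$,
\[
|\phi_{nn}|\le\sin\frac{\pi q}{2(n-p+q)} .
\]
\end{theorem}

\begin{theorem}\label{th:ma}
For $n,q\ge1$ let $M(n,q)$ be the supremum of $|\phi_{nn}|$ over all real invertible MA($q$) processes, and let $k=\min(n,q)$. Then
\begin{equation}\label{eq:main}
(n+q)\arcsin M(n,q)=\frac{\pi q}{2}-\frac{\log^2k}{4\pi}+O(\log 2k),
\end{equation}
where the implied constant is absolute.
\end{theorem}

For $q=0$, Theorem \ref{th:arma} is the cut-off property of AR($p$) processes. By Theorem \ref{th:ma}, the constant $\pi/2$ in it cannot be lowered. In particular $M(n,q)\sim\pi q/(2n)$ when $q\to\infty$ and $n/q\to\infty$, which exceeds the value for $(1-B)^q\epsilon_t$ by the factor $\pi/2$.

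We need six lemmas. The first gives Theorem \ref{th:arma}, and the others give Theorem \ref{th:ma}.

\begin{lemma}\label{lem:angles}
Let $\{X_t\}$ be any real weakly stationary process whose variables are linearly independent. Let $c_1,\dots,c_n$ be the canonical correlations between $H_{[1,n]}$ and $H_{[m+1,m+n]}$, where $m\ge1$. Then
\[
\sum_{j=1}^n\arccos c_j\le m\arccos|\phi_{nn}| .
\]
\end{lemma}

\begin{proof}
By Theorem A of \cite{neretin}, the sum of the principal angles is a metric on the set of $n$-dimensional subspaces of a Euclidean space. The spaces $H_{[t,t+n-1]}$ and $H_{[t+1,t+n]}$ both contain $H_{[t+1,t+n-1]}$. Their only nonzero principal angle is therefore the angle between the lines spanned by the residuals of $X_t$ and $X_{t+n}$ from this common subspace. This angle is $\arccos|\phi_{nn}|$. Apply the triangle inequality along $t=1,\dots,m$.
\end{proof}

For the remaining lemmas let $p=0$ and put
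\[
N=n+q,\qquad T=\log k .
\]
For a function $F$ of $z$ we write $F[\zeta]=F(e^{i\zeta/N})$. Functions on the unit circle are thus regarded as $2\pi N$-periodic functions of a real variable $x$. We write $\oint$ for the integral in $x$ over one period, and primes denote derivatives in $x$ or $\zeta$. The harmonic extension of $u$ is $u[x+iy]=(P_y*u)(x)$, where
\[
P_y(x)=\frac{y}{\pi(x^2+y^2)},\qquad |P_y'|\le P_y/y .
\]
Constants in $C$, $O$, $\lesssim$ and $\asymp$ are absolute unless indicated by a subscript.

Let $\Phi(z)=1-\sum_{j=1}^n\phi_{nj}z^j$. For a complex number $c\ne0$ put
\[
S(z)=c\,\Phi(z)+\bar c\,z^n\Phi(1/z).
\]
On the unit circle $S=z^n\bar S$.

\begin{lemma}\label{lem:G}
There is a polynomial $A$ of degree at most $q$, depending on $c$, such that $G=SA$ has the following properties.
\begin{enumerate}
\item[(i)] $\Re G=|\theta S|^2$ on the unit circle. Hence $\Re G>0$ in the open disc.
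\item[(ii)] $\max_c\arg G(0)=\arcsin|\phi_{nn}|$.
\item[(iii)] For each $z_0$ in the open disc there is $c\neq0$ with $\Im G(z_0)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=|\theta|^2$. By the normal equations, the Fourier coefficients of $w\Phi$ vanish at $1,\dots,n$, and the coefficient at $0$ is the prediction error variance $\sigma^2>0$. Thus $wS$ has frequencies in $[-q,0]\cup[n,n+q]$, and its coefficient at $0$ is $c\sigma^2$. Since $wS=z^n\overline{wS}$, we can write
\[
wS=(\bar A+z^nA)/2,\qquad \deg A\le q,\quad A(0)=2\bar c\sigma^2 .
\]
Multiplication by $\bar S$ gives (i). Also $G(0)=2\sigma^2(|c|^2-\bar c^2\phi_{nn})$, which gives (ii).

Let $S_1,A_1$ and $S_2,A_2$ correspond to $c=1$ and $c=i$. On the circle $\Re(A_1S_2)=wS_1\bar S_2=\Re(A_2S_1)$, so the polynomial $A_1S_2-A_2S_1$ is an imaginary constant. Now $G(z_0)$ is a quadratic form in $(\Re c,\Im c)$. Its symmetric $2\times2$ matrix $\mathcal G$ has positive definite real part, and $\det\mathcal G=-(A_1S_2-A_2S_1)^2/4$ is real. Therefore
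\[
0=\Im\det\mathcal G=\det(\Re\mathcal G)\operatorname{tr}\big((\Re\mathcal G)^{-1}\Im\mathcal G\big),
\]
and $\Im\mathcal G$ is not negative definite. This proves (iii).
\end{proof}

We record some consequences of (i). Put
\[
s=\arg G\in[-\pi/2,\pi/2],\qquad v=\pi/2-s .
\]
Near a boundary zero $x_0$, positivity forces $G[\zeta]\sim-i\mu(\zeta-x_0)$ with $\mu>0$. So the zeros of $G$ on the circle are simple, and $s$ jumps downward at each of them.

Since $A$ has no zero in the open disc, the function $\gamma=z^N\bar G/G=z^q\bar A/A$ on the circle extends to a finite Blaschke product. Its degree $d$ is $q$ minus the number of zeros of $A$ on the circle. Let $\alpha_1,\dots,\alpha_d$ be its zeros, and let $f=(\arg\gamma)'$. Then
\begin{equation}\label{eq:f}
f(x)=\frac1N\sum_{j=1}^d\frac{1-|\alpha_j|^2}{|e^{ix/N}-\alpha_j|^2}
=\frac{\#\{j:\alpha_j=0\}}N+2\pi\sum_{\gamma[\zeta]=0}P_{\Im\zeta}(x-\Re\zeta).
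\end{equation}
On the circle $e^{2is}=z^N/\gamma=e^{i\tau}$, where $\tau$ is smooth and $\tau'=1-f$. Hence $2s$ is $\tau$ reduced to $[-\pi,\pi]$, the function $s^2$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:basic}
(s^2)'=s(1-f),\qquad |z^N+\gamma|=2\sin v .
\end{equation}

\begin{lemma}\label{lem:upper}
If $k$ is sufficiently large, every invertible MA($q$) process satisfies
\[
\Delta:=\frac{\pi q}2-N\arcsin|\phi_{nn}|\ \ge\ \frac{T^2}{4\pi}-CT .
\]
\end{lemma}

\begin{proof}
Choose $c$ attaining the maximum in Lemma \ref{lem:G}(ii). By invertibility and (i), a zero of $A$ on the circle would be a zero of $S$, and hence a double zero of $G$. So $d=q$. With $E=\pi^2/4-s^2=v(\pi-v)$, the first identity in \eqref{eq:basic} reads
\begin{equation}\label{eq:v}
v=\tfrac\pi2(1-f)+vf+E',\qquad 0\le E\le\pi v .
\end{equation}
We integrate over a period. Since $\oint f=2\pi q$ and $\oint v=2\pi N\arccos|\phi_{nn}|$, we obtain
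\begin{equation}\label{eq:trace}
\Delta=\frac1{2\pi}\oint vf=\sum_{j=1}^qv(\alpha_j).
\end{equation}

Let $\ell=\ell(t)=T^3+8\pi e^t$. We first show that every zero $\alpha$ of $\gamma$ satisfies
\begin{equation}\label{eq:lift}
v(\alpha)\ge\int_0^T\frac{v(e^{-\ell/N}\alpha)}{T+\ell}\,dt .
\end{equation}
For $0<y\le T$ we have
\[
\frac{P_{y+\ell}(u)}{T+\ell}\le\frac1{\pi(u^2+(y+\ell)^2)}\le\frac{P_y(u)}y ,
\]
and the last bound can be halved when $|u|\le T^3$. Therefore every point $\zeta=x+iy$ with $0<y\le T$ satisfies
\begin{equation}\label{eq:slack}
v[\zeta]\ge\int_0^y\frac{v[\zeta+i\ell]}{T+\ell}\,dt+\frac L2,
\qquad L=\int_{|u|\le T^3}P_y(u)\,v[x+u]\,du .
\end{equation}
Taking $y=T$ and using the maximum principle, we get \eqref{eq:lift} at all points with $|\alpha|\le e^{-T/N}$.

Next let $\gamma[\zeta]=0$ with $y<T$, and put $\eta=\int_{|u|>T^3}P_y\le T^{-2}$. The function $\log|z^N+\gamma|$ is subharmonic and equals $-y$ at this zero. By \eqref{eq:basic} and Jensen's inequality,
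\[
-y\le\eta\log2+(1-\eta)\log\frac{2L}{1-\eta}.
\]
For large $T$ it follows that $L/2\ge e^{-y}/8\ge\int_y^T\pi\ell^{-1}dt$. Since $v\le\pi$, \eqref{eq:slack} gives \eqref{eq:lift} in this case too. Summing over the zeros, we find
\begin{equation}\label{eq:V}
\Delta\ge\int_0^T\frac{V(\ell)}{T+\ell}\,dt,\qquad V(\ell)=\frac1{2\pi}\oint(P_\ell*v)f .
\end{equation}

To bound $V(\ell)$, put $v_T=P_T*v$, $f_T=P_T*f$ and $g=\min(f_T,1)$. Convolving \eqref{eq:v} with $P_T$, and using $vf\ge0$ and $v_T\ge0$, we get
\[
(1+\pi/T)\,v_T\ge\tfrac\pi2(1-g).
\]
With $\ell_1=\ell-2T$, the semigroup property then gives
\[
V(\ell)=\frac1{2\pi}\oint(P_{\ell_1}*v_T)f_T\ge\frac1{4(1+\pi/T)}\oint g\cdot P_{\ell_1}*(1-g).
\]
Because $s$ only jumps downward, $2s'\le1-f$ as distributions. Hence $f_T\le1+\pi/T\le2$, and so $\oint g\ge\pi q$. Also $\oint(1-g)\ge2\pi n$.

The rearrangement inequality on the circle \cite{fl} says that, for a symmetric decreasing periodic kernel $K$ and sets $E_1,E_2$ of given measures, $\int_{E_1}\int_{E_2}K(x-x')\,dx\,dx'$ is largest for concentric arcs. It applies to the periodization of $P_{\ell_1}$. In $\oint g\cdot P_{\ell_1}*g$ we may replace the two copies of $g$ in turn by indicator functions with the same integral, without decreasing the value. It follows that $\oint g\cdot P_{\ell_1}*(1-g)$ is at least its value for the indicator of an arc of length $\oint g$. This arc and its complement are both longer than $k$, so
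\[
\oint g\cdot P_{\ell_1}*(1-g)\ge\int_{-k}^k|u|P_{\ell_1}(u)\,du\ge\frac{2\ell_1}\pi\log_+\frac k\ell .
\]
Finally $\log\ell(t)\le\max(t,3\log T)+C$, and \eqref{eq:V} yields
\[
\Delta\ge\frac{1-C/T}{2\pi}\int_0^T\log_+\frac k{\ell(t)}\,dt\ge\frac{T^2}{4\pi}-O(T). \qedhere
\]
\end{proof}

We now construct a process which attains this bound. We shall make $s$ close to $\pi/2$ on a long arc $I$, and close to zero on average on the complementary arc $J$. Write $\langle x\rangle=\operatorname{dist}(x,2\pi N\mathbb Z)$, so that $N|e^{ix/N}-e^{it/N}|\asymp\langle x-t\rangle$. We use two standard facts.

First, let $\beta$ be a finite Blaschke product with $\beta[x]=e^{i\psi(x)}$. Give the model space $K_\beta=H^2\ominus\beta H^2$, where $H^2$ is the Hardy space, the norm $\|u\|^2=\oint|u|^2$. Its dimension is $\deg\beta$. Its reproducing kernel at $\lambda=e^{it/N}$ is
\[
\frac{1-\overline{\beta(\lambda)}\beta(z)}{2\pi N(1-\bar\lambda z)},
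\]
with squared norm $\psi'(t)/2\pi$. By \cite{clark}, if $|\kappa|=1$ and $x_j$ are the solutions of $\beta[x]=\kappa$ in a period, then the values $u[x_j]$ can be prescribed arbitrarily for $u\in K_\beta$, and
\begin{equation}\label{eq:clark}
\|u\|^2=2\pi\sum_j\frac{|u[x_j]|^2}{\psi'(x_j)} .
\end{equation}

Second, let $F$ be a polynomial of degree at most $N$, and let $x_j$ be real points whose mutual distances are $\gtrsim1$. Then for all real $t$,
\begin{equation}\label{eq:pp}
\sum_j\frac{|F[x_j]|^2}{1+(x_j-t)^2}\lesssim(P_1*|F|^2)(t).
\end{equation}
To see this, bound $|F[x_j]|^2$ by the mean of $|F|^2$ over the unit disc about $x_j$. Then use that $F[\zeta]/(\zeta-t+i)$ and $e^{-i\zeta}F[\zeta]/(\zeta-t-i)$ belong to the Hardy spaces of the upper and lower half-planes, respectively.

Let $\varepsilon\in(0,1)$ be a constant to be fixed in Lemma \ref{lem:I}, and let $k$ be sufficiently large in terms of $\varepsilon$. For $a\in[\pi q-k,\pi q+k]$ define the arcs and the length
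\[
I=[-a,a],\qquad J=[a,2\pi N-a],\qquad \delta=\min(a,\pi N-a)\asymp k .
\]
Let $D(x)=\min(\langle x-a\rangle,\langle x+a\rangle)$, and put
\[
\omega=1\ \text{ on }J,\qquad \omega=\frac1{(1+D)(1+D/|J|)}\ \text{ on }I .
\]
Let $\rho_1$ be the Fej\'er mean of degree $\lfloor N/4\rfloor$ of the indicator of $J$. The mass of this Fej\'er kernel on $[x,x+1]$ is $\asymp(1+\langle x\rangle^2)^{-1}$, so $\rho_1\asymp\omega$. Define
\[
\rho=\rho_1(\varepsilon+\rho_1),\qquad\text{so that}\qquad \rho\asymp\omega(\varepsilon+\omega),\quad \rho\le2 .
\]
As $\rho$ is even and positive, $\rho=|h|^2$ for a real polynomial $h$ of degree at most $N/2$, with $h(0)>0$ and no zero in the closed disc. Then
\[
\beta(z)=z^Nh(1/z)/h(z)
\]
is a Blaschke product of degree $N$, and $K_\beta$ consists of the polynomials of degree less than $N$ divided by $h$. The phase of $\beta$ is the odd function $\psi(x)=x-2\arg h[x]$. Since $z^{\lceil N/2\rceil}$ divides $\beta$, and $|h'|\le1$ by Bernstein's inequality,
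\begin{equation}\label{eq:psi}
1/2\le\psi'\le C\rho^{-1/2}.
\end{equation}
In particular $\rho\asymp1$ and $\psi'\asymp1$ on $J$, with constants independent of $\varepsilon$.

\begin{lemma}\label{lem:a}
We can choose $a$ so that $\psi(a)=\pi q$. For this choice,
\[
a=\pi q-\frac{T^2}{2\pi}+O_\varepsilon(T).
\]
\end{lemma}

\begin{proof}
The function $2\arg h$ is conjugate to the even function $\log\rho$. Hence
\[
\psi(a)-a=-\frac1\pi\,\mathrm{p.v.}\!\int_0^{\pi N}\mathcal K(x)\log\rho(x)\,dx,
\qquad
\mathcal K(x)=\frac1{2N}\Big(\cot\frac{a-x}{2N}+\cot\frac{a+x}{2N}\Big).
\]
For $|x-a|\le\delta/2$ we have $\mathcal K(x)=(a-x)^{-1}+O(1/\delta)$. On the whole range of integration,
\[
|\mathcal K(x)|=\frac{\sin(a/N)}{2N|\sin\frac{a-x}{2N}|\sin\frac{a+x}{2N}}\lesssim\frac\delta{(a-x)^2},
\qquad |\log\rho(x)|\lesssim_\varepsilon\log(2+|a-x|).
\]
Thus the range $|x-a|>\delta/2$ contributes $O_\varepsilon(T)$. The range $|x-a|\le1$ contributes $O(1)$, because there $\rho\asymp1$ and $|\rho'|\lesssim1$. In the remaining range, $\log\rho$ is $O(1)$ for $x>a$ and $-\log(a-x)+O_\varepsilon(1)$ for $x<a$. Therefore
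\[
\psi(a)-a=\frac1\pi\int_1^{\delta/2}\frac{\log u}u\,du+O_\varepsilon(T)=\frac{T^2}{2\pi}+O_\varepsilon(T).
\]
The function $\rho$, and with it $\psi(a)$, depends continuously on $a\in[\pi q-k,\pi q+k]$. The intermediate value theorem completes the proof.
\end{proof}

Fix this $a$ and let $\kappa=(-1)^{q+1}$. We call the $N$ solutions $x_j$ of $\beta[x]=\kappa$ in a period the nodes. Exactly $q$ of them lie in $I$, and these are symmetric about $0$. So
\begin{equation}\label{eq:theta}
\theta(z)=\prod_{x_j\in I}(1-ze^{-ix_j/N})
\end{equation}
is a real polynomial of degree $q$. We have $h(\beta-\kappa)=\theta R$, where $R$ is a polynomial of degree $n$ whose zeros are the nodes in $J$. In the next two lemmas, $G,s,v,\gamma,f$ refer to the MA($q$) process defined by \eqref{eq:theta}.

\begin{lemma}\label{lem:I}
If $\varepsilon$ is a sufficiently small absolute constant, there is $c\ne0$ for which $\int_Iv\,dx=O(T)$.
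\end{lemma}

\begin{proof}
For any $c\neq 0$ put $F=\theta S$ and write $G[x+i]=\Pi(x)+iY(x)$. Then $\Pi=P_1*|F|^2$, so $|\Pi'|\le\Pi$. We first show that
\begin{equation}\label{eq:gap}
|F[t]|^2\lesssim\big(\varepsilon+1/D(t)\big)\,\Pi(t)\qquad(t\in I,\ D(t)\ge1),
\end{equation}
with a constant independent of $\varepsilon$. Let $\lambda=e^{it/N}$, $r=S(\lambda)/R(\lambda)$ and
\[
u=\frac{\theta\,(S-rR)}{N(z-\lambda)h}=\frac{F/h-r(\beta-\kappa)}{N(z-\lambda)} .
\]
The first expression shows that $u\in K_\beta$ and that $u$ vanishes at the nodes in $I$. The second shows that $|u[x_j]|\lesssim|F[x_j]|/\langle x_j-t\rangle$ at the nodes in $J$. These nodes are separated, by \eqref{eq:psi}. Hence \eqref{eq:clark} and \eqref{eq:pp} give $\|u\|^2\lesssim\Pi(t)$. Taking norms in $L^2(J)$ in the second expression, we obtain
\[
|r|^2\int_J\frac{|\beta[x]-\kappa|^2}{\langle x-t\rangle^2}\,dx
\lesssim\int_J\frac{|F[x]|^2}{\langle x-t\rangle^2}\,dx+\|u\|^2\lesssim\Pi(t).
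\]
Since $\psi'\asymp1$ on $J$, the integral of $|\beta-\kappa|^2$ over each unit subinterval of $J$ is $\gtrsim1$. So the integral on the left is $\gtrsim\omega(t)$. As $|F[t]|^2\le4\rho(t)|r|^2$ and $\rho/\omega\lesssim\varepsilon+1/D$, we get \eqref{eq:gap}.

We can now fix absolute constants $\varepsilon$ and $D_0$ such that, with $b=a-D_0$,
\[
|F[x+\xi]|^2\le\Pi(x)/16\qquad(|x|\le b,\ |\xi|\le2).
\]
By the Cauchy--Riemann equations, for $|x|\le b$,
\[
-Y'(x)=\int_{\mathbb R}|F[x+\xi]|^2P_1(\xi)\frac{\xi^2-1}{\xi^2+1}\,d\xi
\ge\Big(\frac35-\frac85\cdot\frac1{16}\Big)\Pi(x)=\frac{\Pi(x)}2 .
\]
By Lemma \ref{lem:G}(iii), choose $c$ with $Y(b)\ge0$. Then $Y>0$ on $[-b,b)$, and there
\[
v[x+i]=\arctan(\Pi/Y)\le-2Y'/Y .
\]
Moreover $Y(b-1)\ge\Pi(b-1)/(2e)$, so $Y(b-1)\gtrsim|G[b-1+i]|$. Therefore
\[
\int_Iv[x+i]\,dx\le2\log\frac{|G[-b+i]|}{|G[b-1+i]|}+C .
\]
Since $\Re G>0$, the Schwarz--Pick inequality gives $|(\log G[\zeta])'|\le1/\Im\zeta$. Modulo the period, the two points above are at distance $O(k)$. Joining them by a path that rises to height $k$, runs horizontally and descends, we see that the right-hand side is $O(T)$. Finally,
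\[
\Big|\int_I(v[x]-v[x+i])\,dx\Big|\le\pi\oint|1_I-P_1*1_I|
\le2\pi\int_{\mathbb R}P_1(\xi)\min(|\xi|,2\delta)\,d\xi=O(T). \qedhere
\]
\end{proof}

From now on $\varepsilon$ is fixed, so that $\rho\asymp\omega$.

\begin{lemma}\label{lem:J}
For every $c\ne0$ we have $\int_Js\,dx=O(1)$.
\end{lemma}

\begin{proof}
The main step is to show that
\begin{equation}\label{eq:fsmall}
f(t)\lesssim\frac{\log D}{D}
\end{equation}
whenever $t\in J$ and $D=D(t)$ exceeds a large constant. We may assume $d\ge1$, since otherwise $f=0$.

On the circle $z^N+\gamma=2z^N|\theta|^2\bar S/A$. The polynomial $A$ has $q-d$ zeros on the circle, so we can select $d$ nodes in $I$ at which $A\ne0$. At these nodes $z^N+\gamma$ vanishes at least to second order, which means that $\gamma=-z^N$ and $f=1$ there. Hence the reproducing kernels of $K_\gamma$ at the selected nodes have the same Gram matrix as those of $K_{z^N}$, the space of polynomials of degree less than $N$. This matrix is invertible, so the kernels form a basis of $K_\gamma$. Consequently the norm of any $u\in K_\gamma$ equals the least norm of a polynomial of degree less than $N$ that agrees with $u$ at the selected nodes. We apply this to
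\[
u(z)=\frac{1-\overline{\gamma(\lambda)}\gamma(z)}{N(1-\bar\lambda z)},\qquad\lambda=e^{it/N},\qquad\|u\|^2=2\pi f(t).
\]

Let $m=\lceil2\log D\rceil$, $\nu=\lceil e\pi N/D\rceil$ and
\[
\chi(z)=\Big(\frac1\nu\sum_{j=0}^{\nu-1}(\bar\lambda z)^j\Big)^m .
\]
Then $\chi(\lambda)=1$ and $\deg\chi\le e\pi mN/D\le N$. On the circle,
\[
|\chi|\le1,\qquad|\chi'|\lesssim m/D,\qquad|\chi[x]|\le\Big(\frac D{e\langle x-t\rangle}\Big)^m .
\]
In particular $|\chi[x]|\le\langle x-t\rangle^{-2}$ on $I$. On the circle define
\[
u_0=\frac{1-\chi+\overline{\gamma(\lambda)}\,z^N(1-\bar\chi)}{N(1-\bar\lambda z)} .
\]
This is a polynomial of degree less than $N$. It satisfies $|u_0[x]|\lesssim\min(m/D,\langle x-t\rangle^{-1})$, so $\|u_0\|^2\lesssim m/D$.

At the selected nodes we have $|u-u_0|\lesssim\langle x_j-t\rangle^{-3}$ and $\rho(x_j)\gtrsim\langle x_j-t\rangle^{-2}$. Let $u_1\in K_\beta$ equal $(u-u_0)/h$ at these nodes and vanish at all other nodes. By \eqref{eq:psi} and $\rho\asymp\omega$, there are $O(\xi^2)$ nodes within distance $\xi\ge1$ of $t$. Hence \eqref{eq:clark} gives
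\[
\|hu_1\|^2\le2\|u_1\|^2\lesssim\sum_{x_j\in I}\langle x_j-t\rangle^{-4}\lesssim D^{-2}.
\]
The polynomial $u_0+hu_1$ has degree less than $N$ and agrees with $u$ at the selected nodes. This proves \eqref{eq:fsmall}.

If $\gamma[x+iy]=0$, then $f(x)\ge2/y$ by \eqref{eq:f}. For $|x-t|\le D/2$ and large $D$, \eqref{eq:fsmall} then forces $y\gtrsim D/\log D$. Thus every zero $\zeta$ of $\gamma[\,\cdot\,]$ satisfies $|t-\zeta|\gtrsim D/\log D$. The logarithmic derivative of $P_{\Im\zeta}(t-\Re\zeta)$ is at most $2/|t-\zeta|$ in absolute value, so differentiating \eqref{eq:f} gives
\[
|f'(t)|\lesssim(\log D/D)^2 .
\]
After removing an interval of bounded length from each end of $J$, we are left with an interval $J_0$ on which $f\le1/2$ and $\int_{J_0}|f'|=O(1)$. By \eqref{eq:basic} and integration by parts,
\[
\int_{J_0}s\,dx=\int_{J_0}\frac{(s^2)'}{1-f}\,dx=O(1). \qedhere
\]
\end{proof}

The two theorems now follow.

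\begin{proof}[Proof of Theorem \ref{th:arma}]
Put $m=n-p+q$. The $n-p$ variables $\phi(B)X_t$ with $m+p+1\le t\le m+n$ are linearly independent and belong to $H_{[m+1,m+n]}$. They equal $\theta(B)\epsilon_t$, which involves only $\epsilon_j$ with $j\ge m+p+1-q=n+1$. By causality they are orthogonal to $H_{[1,n]}$. So at least $n-p$ of the canonical correlations in Lemma \ref{lem:angles} vanish, and
\[
m\arccos|\phi_{nn}|\ge(n-p)\pi/2 .
\]
This is equivalent to $\arcsin|\phi_{nn}|\le\pi q/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ma}]
Suppose first that $k$ is large. The upper bound in \eqref{eq:main} is Lemma \ref{lem:upper}. For the lower bound, take the process given by \eqref{eq:theta} and the number $c$ from Lemma \ref{lem:I}. By Lemma \ref{lem:G}(ii) and Lemmas \ref{lem:a}--\ref{lem:J},
\[
N\arcsin|\phi_{nn}|\ge N\arg G(0)=\frac1{2\pi}\oint s
=\frac1{2\pi}\Big(\pi a-\int_Iv+\int_Js\Big)
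=\frac{\pi q}2-\frac{T^2}{4\pi}+O(T).
\]
For $0<r<1$ the polynomial $\theta(rz)$ defines a real invertible MA($q$) process, whose $n$-th partial autocorrelation coefficient tends to this $\phi_{nn}$ as $r\uparrow1$. So the same lower bound holds for $N\arcsin M(n,q)$.

For bounded $k$ it suffices to show that
\[
0\le\frac{\pi q}2-N\arcsin M(n,q)\le\frac{\pi k}2 .
\]
The left inequality follows from Theorem \ref{th:arma}, and the upper bound $\pi q/2$ is trivial. Take the MA($\lfloor q/n\rfloor$) polynomial that maximizes the first autocorrelation, and replace $z$ by $z^n$. The autocorrelations at lags $1,\dots,n-1$ then vanish, so $\phi_{nn}$ equals \eqref{eq:fejer}, which is at least $\cos(\pi n/N)$. Approximating by invertible processes, we get $N\arccos M(n,q)\le\pi n$. This is the upper bound $\pi n/2$.
\end{proof}

\end{document}
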